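\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\cover}{\mathrm{cover}}
\newcommand{\val}{\mathrm{value}}
\newcommand{\tval}{\widetilde{\mathrm{value}}}
\newcommand{\inn}{\Gamma_{in}}
\newcommand{\inh}{\hat{\Gamma}_{in}}
\newcommand{\chG}{\hat{\mathcal{G}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\greedy}{\textsc{FullGreedy}}
\newcommand{\exch}{\textsc{Exchange}}
\newcommand{\algo}{\textsc{GreedyExchange}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{On the Best Possible Approximation for Hierarchical Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
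\maketitle

\begin{abstract}
The \emph{Hierarchical Aggregation} (HAG) problem asks for $k$ shared intermediate nodes of in-degree $d$ that save as many aggregations as possible in a Graph Neural Network. Porter and Wootters proved a ratio of $\frac1d(1-1/e)$ for a greedy algorithm. Their guarantee concerns single-layer solutions, and a surrogate objective that does not charge for the intermediate nodes.

We show that, unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time ratio for the true objective is $(1\pm o(1))/d$ as $d$ grows, with or without the restriction to one layer. For every fixed $d\ge2$ we give a deterministic algorithm that obtains $1/(d+1)$ of the single-layer optimum and $1/(d+3+\eps)$ of the unrestricted optimum. For large $d$ this is twice what the greedy algorithm guarantees. We then prove that a ratio of $(1+\eps)/d$ is NP-hard for all large $d$, even for the surrogate objective.
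\end{abstract}

\section{Introduction}

This paper is about how well one can approximate the \emph{HAG problem}, which Jia et al.~\cite{HAG} formulated in order to accelerate \emph{Graph Neural Networks} (GNNs). In a GNN, every vertex aggregates data from its in-neighbors. When neighborhoods overlap, a partial aggregate can be computed once, at an intermediate node, and then reused. We may create $k$ such nodes, each with $d$ inputs, and the \emph{value} of a solution is the number of aggregations that it saves.

Jia et al.\ proposed a greedy algorithm, later named \greedy. Porter and Wootters~\cite{PW} refuted the $1-1/e$ ratio originally claimed for it. In its place they proved a ratio of $\frac1d(1-1/e)$ for the surrogate objective $\tval=\val+k(d-1)$, in the single-layer case, where no intermediate node feeds another~\cite[Theorem~13]{PW}. They conjectured a similar bound for the value itself. We know of no later published improvement, and of no published hardness of approximation for the problem.

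We prove the following results.
\begin{enumerate}
\item We give an algorithm, \algo, whose \emph{value} is at least $\frac{1}{d+1}$ times the single-layer optimum (Theorem~\ref{thm:main}). This ratio exceeds $\frac1d(1-1/e)$ for every $d\ge2$. The same algorithm obtains $\frac{1}{d+3+\eps}$ times the optimum over solutions with any number of layers. It is deterministic, and it runs in polynomial time for fixed $d$ and $\eps$ (Theorem~\ref{thm:time}).
\item We show that the leading constant is optimal: for all large $d$, a ratio of $(1+\eps)/d$ is NP-hard (Theorem~\ref{thm:hard}). This holds for both objectives, with one layer or with many.
\item For comparison, we record what the same tools say about single-layer \greedy\ (Proposition~\ref{prop:greedy}). Its ratio for $\tval$ is at least $\frac1d(1-e^{-d})$, which is asymptotically optimal by Theorem~\ref{thm:hard}. Its ratio for the value is exactly $\frac1{2d}$. So the conjectured kind of bound holds, but reaching $1/d$ takes a different algorithm.
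\end{enumerate}

Our methods draw on work on set packing, which was first connected to the HAG problem in~\cite{PW}. Exchanges of logarithmic size go back to Berman and F\"urer~\cite{BF} and Halld\'orsson~\cite{Hal}. Sviridenko and Ward~\cite{SW} and Cygan~\cite{Cyg} showed how to find them by color coding~\cite{AYZ}. Hajiaghayi and Mittal~\cite{HM} recently proved that the best ratio for $d$-set packing is $(4+o(1))/d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our reduction uses a set system of the kind they construct, together with a decoding argument in the style of Feige~\cite{Feige}. Our treatment of multi-layer solutions is related to the analysis of byte-pair encoding, the analogous problem for strings, where Kozma and Voderholzer~\cite{KV} represent each merge by a pair of input symbols.

Results on set packing do not transfer directly, and the optimal constant here is different. An intermediate node may serve unboundedly many vertices, and it both uses up budget and has a cost. Moreover, a reduction cannot prescribe which $d$-sets are available, since every $d$-subset of a neighborhood may be aggregated.

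Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algs} describes the algorithm, Section~\ref{sec:time} bounds its running time, and Section~\ref{sec:approx} proves its guarantees. Section~\ref{sec:hard} contains the hardness result.

\section{Preliminaries and Problem Definition}\label{sec:prelim}

\subsection{The HAG Problem}
Let $G=(V,E)$ be a directed graph on $n\ge2$ vertices, and let $d\ge 2$ and $k\ge1$ be integers. Take two copies $L$ and $R$ of $V$ and regard $E$ as a subset of $L\times R$. We write $\inn(r)\subseteq L$ for the in-neighborhood of $r\in R$. The model is that of~\cite{HAG,PW}.

\begin{definition}
A \textbf{$d$-HAG computation graph} for $G$ is a directed acyclic graph $\chG$ on $L\cup M\cup R$ in which no edge enters $L$, no edge leaves $R$, and every $v\in M$ has in-degree $d$. For $\ell\in L$ and $r\in R$, it has exactly one path from $\ell$ to $r$ if $(\ell,r)\in E$, and none otherwise. It is \textbf{single-layer} if no edge joins two nodes of $M$.
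\end{definition}

We write $\inh(v)$ for the set of in-neighbors of $v$ in $\chG$, and call them its \emph{children}. The set of vertices of $L$ with a path to $v$ is $\cover(v)$. For $v\in M$, let $T(v)$ be the set of vertices of $R$ reachable from $v$, and let $M_r=\{v\in M: r\in T(v)\}$.

Aggregating $t$ inputs costs $t-1$ operations, so the number of operations saved by $\chG$ is
\[
\val(\chG)=\sum_{r\in R}\bigl(|\inn(r)|-|\inh(r)|\bigr)-(d-1)|M|.
\]
The \emph{$d$-HAG problem} is to maximize this subject to $|M|\le k$. The surrogate objective of~\cite{PW} is $\tval(\chG)=\val(\chG)+(d-1)|M|$.

Every node of $M$ is reachable from $L$. By uniqueness of paths, the vertices with a path to $r$ therefore induce a tree directed toward $r$, which we call the \emph{tree of $r$}. Counting its edges gives $d|M_r|+|\inh(r)|=|\inn(r)|+|M_r|$. Hence
\begin{equation}\label{eq:value}
\val(\chG)=(d-1)\sum_{v\in M}\bigl(|T(v)|-1\bigr),\qquad
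\tval(\chG)=(d-1)\sum_{v\in M}|T(v)|=(d-1)\sum_{r\in R}|M_r|.
\end{equation}

\subsection{Packings}
We will describe single-layer solutions by the edges of $G$ that they replace.

\begin{definition}
An \textbf{item} is a pair $(s,r)$, where $r\in R$ and $s$ is a $d$-subset of $\inn(r)$. It \textbf{occupies} the $d$ edges $s\times\{r\}$. Two items \textbf{overlap} if they occupy a common edge, and a \textbf{packing} is a set of items no two of which overlap. A \textbf{group} of a packing $P$ is a nonempty set of the form $\{(s',r)\in P:s'=s\}$. The \textbf{gain} $g(P)$ is $|P|$ minus the number of groups of $P$.
\end{definition}

A packing $P$ gives a single-layer $d$-HAG computation graph of value $(d-1)g(P)$. For each group we create one node with children $s$, and join it to every $r$ with $(s,r)\in P$. The unoccupied edges of $E$ are kept.

Deleting an item lowers the gain by at most one. If a packing is the disjoint union of $P$ and $P'$, then its gain is at least $g(P)+g(P')$. An item is \emph{free} with respect to $P$ if it overlaps no item of $P$. An item or a packing is \emph{in} $F\subseteq E$ if it occupies only edges of $F$.

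\section{Greedy and Exchange Algorithms}\label{sec:algs}

In this language, single-layer \greedy\ starts from the empty packing. At each step it finds the $d$-set $s$ with the most free items $(s,r)$, and adds all of them. If step $i$ adds $\gamma_i+1$ items, we call $\gamma_i$ the gain of the step. Items never become free again, so $\gamma_1\ge\gamma_2\ge\cdots$.

The weak steps are those of small gain. A step of gain one occupies $2d$ edges, whereas a step of large gain occupies about $d$ edges per unit of gain. We will keep the steps of large gain and replace the others by a local search.

\begin{definition}\label{def:exchange}
Let $P$ be a packing in $F\subseteq E$ whose groups all have at least two items. Partition $P$ into \textbf{blocks}: a group of two items is one block, and in a larger group every item is its own block. An item in $F$ is \textbf{light} if it overlaps at most one block.

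The \textbf{exchange graph} is the multigraph whose vertices are the blocks and the $d$-subsets of $L$, with one edge for each light item $(s,r)$. This edge joins $s$ to the block that the item overlaps, and is a loop at $s$ if the item is free. An \textbf{improvement} is a packing $X$ of light items that spans fewer than $|X|$ vertices of the exchange graph.
\end{definition}

To \emph{apply} an improvement $X$, we delete the blocks that it spans, add $X$, and discard all groups of size one. If $X$ spans $a$ sets and $b$ blocks, the deletion loses at most $b$ and $g(X)=|X|-a>b$. Thus the result is a packing of strictly larger gain.

Fix an integer $p\ge1$, which controls the accuracy, and put
\[
h=8p\bigl(\lceil 2\log_2 n\rceil+1\bigr).
\]
The procedure $\exch(F)$ starts from the empty packing in $F$ and applies improvements of at most $h$ items until none exists. Algorithm~\ref{alg:main} combines it with \greedy.

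\begin{algorithm}
\caption{\algo}\label{alg:main}
\begin{algorithmic}[1]
\Require Graph $G$; budget $k$; in-degree $d$; accuracy $p$.
\For{$D\in\{d,\,d+2\}$}
\State Run single-layer \greedy\ until it has made $k$ steps or no $d$-set has more than $D$ free items.
\State Let $P_D$ be the resulting packing and $j$ the number of steps made.
\If{$j<k$}
\State $P\gets\exch(F)$, where $F$ is the set of edges not occupied by $P_D$.
\State If $P$ has more than $k-j$ groups, keep only $k-j$ of them, chosen arbitrarily.\label{line:trim}
\State $P_D\gets P_D\cup P$
\EndIf
\EndFor
\State \Return the computation graph of whichever of $P_d$ and $P_{d+2}$ has the larger gain.
\end{algorithmic}
\end{algorithm}

\section{Efficiency of \algo}\label{sec:time}

Trying every set of $h$ items would take quasi-polynomial time. As in~\cite{SW,Cyg}, we use color coding instead. The search is simple here because a minimal improvement is a single trail.

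\begin{thm}\label{thm:time}
\algo\ can be implemented deterministically in time $n^{O(dp)}$.
\end{thm}
\begin{proof}
For each $D$ there are at most $n^2$ greedy steps and at most $n^2$ improvements, and the exchange graph has size $n^{O(d)}$. It remains to find an improvement of at most $h$ items when one exists.

Let $X$ be an inclusion-minimal such improvement. As a subgraph of the exchange graph it is connected, has minimum degree at least two, and has exactly $|X|-1$ vertices. Its degrees thus satisfy $\sum(\deg-2)=2$, so at most two are odd and $X$ has an Euler trail. The trail makes $|X|+1$ visits to vertices. Hence some set $Z$ of one or two vertices is visited $|Z|+2$ times in total. Conversely, a walk of $t$ edges that visits a set $Z$ at least $|Z|+2$ times spans at most $t-1$ vertices. If its $t$ items occupy disjoint sets of edges, they form an improvement.

By~\cite{NSS}, one can construct in time $2^{O(dh)}n^{O(1)}$ a family of colorings $E\to[dh]$ such that every set of at most $dh$ edges is colored injectively by one of them. For each coloring and each $Z$, we search for a walk by dynamic programming. A state consists of the current vertex, the set of colors used, and the number of visits to $Z$, capped at four. A walk may be extended by an item only if its $d$ edges have $d$ distinct unused colors. Any walk found with at least $|Z|+2$ visits is an improvement of at most $h$ items, and the trail of $X$ qualifies for some coloring and some $Z$. The total time is $2^{O(dh)}n^{O(d)}=n^{O(dp)}$.
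\end{proof}

\section{Approximation Guarantees}\label{sec:approx}

\subsection{Approximation ratios for \algo}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $d\ge2$ and $k,p\ge1$. \algo\ returns a single-layer $d$-HAG computation graph $\chG$ with at most $k$ intermediate nodes. For every $d$-HAG computation graph $\chG^*$ for $G$ with at most $k$ intermediate nodes,
\[
\val(\chG)\ \ge\ \frac{1}{d+3+1/p}\,\val(\chG^*).
\]
If $\chG^*$ is single-layer, then
\[
\val(\chG)\ \ge\ \frac{1}{d+1}\,\val(\chG^*).
\]
\end{thm}

Both inequalities remain true when $k(d-1)$ is added to both values, so they imply guarantees of the form considered in~\cite{PW}.

The proof has three parts. First we replace $\chG^*$ by two random packings that together occupy each edge only $1+2/d$ times in expectation. Next we show that when \exch\ stops, a group of these packings has, apart from one exempt item and a small total error, only items that are blocked \emph{twice}. This recovers the factor of two that \greedy\ loses on small groups. Finally, if the budget runs out, we show that the greedy steps and one unit of gain from each remaining group are already enough.

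\subsection{Proof of Theorem~\ref{thm:main}}

\begin{definition}
A \textbf{$(c,D)$-benchmark} is a random tuple $(Q_1,\dots,Q_c)$ of packings with at most $k$ groups in total, such that for every edge of $E$ the expected number of packings $Q_i$ occupying it is at most $D/d$. Its \textbf{gain} is $\EE\sum_i g(Q_i)$.
\end{definition}

\begin{lemma}\label{lem:flatten}
Let $\chG^*$ be a $d$-HAG computation graph with at most $k$ intermediate nodes. There is a $(2,d+2)$-benchmark that has gain at least $\val(\chG^*)/(d-1)$ and always has $\tval(\chG^*)/(d-1)$ items in total. If $\chG^*$ is single-layer, there is a $(1,d)$-benchmark with these properties.
\end{lemma}
\begin{proof}
In the single-layer case, take $Q_1=\{(\cover(v),r):v\in M,\ r\in T(v)\}$ and use~\eqref{eq:value}.

In general, first delete the nodes with $T(v)=\emptyset$. This does not decrease $\val$ or change $\tval$. Every remaining node lies in the tree of some $r$, so its children have disjoint covers.

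A \emph{token} is a pair $(\ell,i)\in L\times\{1,2\}$, and $i$ is its \emph{type}. Each $v\in L\cup M$ will hold two distinct tokens from $\cover(v)\times\{1,2\}$, at least one of type~2. It offers the same two tokens to each of its out-neighbors. A vertex $\ell\in L$ holds $(\ell,1)$ and $(\ell,2)$. We process the nodes $v\in M$ in topological order, with fresh randomness for each.
\begin{itemize}
\item Suppose that every child of $v$ holds one token of each type. Then $v$ gets type~1 and \emph{spends} the type~1 token of each child. It holds two of the $d$ remaining tokens, chosen uniformly at random. Both have type~2.
\item Otherwise, fix a child $v'$ that holds two tokens of type~2, and note that $v'\notin L$. Then $v$ gets type~2 and spends one type~2 token of each child. It holds the remaining token of $v'$, together with a uniformly random one of the other $d-1$ remaining tokens.
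\end{itemize}
Let $s(v)\subseteq\cover(v)$ be the set of first coordinates of the tokens that $v$ spends. It has size $d$. For $i=1,2$, let
\[
Q_i=\{(s(v),r): v\in M\text{ has type }i,\ r\in T(v)\}.
\]

Within the tree of $r$, a token moves along a single path toward the root, and it stops once it is spent. It is therefore spent at most once in that tree. So nodes of the same type in $M_r$ have disjoint sets $s(v)$, and each $Q_i$ is a packing. Together the two packings have $\sum_v|T(v)|$ items and at most $|M|$ groups. By~\eqref{eq:value}, they have the claimed size and gain.

Finally, fix $(\ell,r)\in E$. The number of packings occupying this edge is the number of tokens of $\ell$ spent in the tree of $r$. If the parent of $\ell$ in that tree is $r$, this number is zero. Otherwise the parent spends one token of $\ell$. The other can be spent only if the parent holds it, which has probability at most $\max\{2/d,1/(d-1)\}=2/d$. The expectation is thus at most $(d+2)/d$.
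\end{proof}

\begin{obs}\label{obs:restrict}
Let $P$ be a fixed packing. Deleting from a $(c,D)$-benchmark all items that overlap $P$ removes at most $D|P|$ items in expectation, and so lowers its gain by at most $D|P|$.
\end{obs}
\begin{proof}
The packing $P$ occupies $d|P|$ edges, and each accounts for at most $D/d$ items in expectation.
\end{proof}

This gives one inequality for each level $\lambda$ of the greedy gains.

\begin{lemma}\label{lem:level}
Suppose that single-layer \greedy\ has made $j$ steps, and let $\lambda\ge0$. Assume that some step had gain at most $\lambda$, or that no $d$-set now has more than $\lambda+1$ free items. Then the gain $w$ of any $(c,D)$-benchmark satisfies
\[
w\le k\lambda+D\sum_{i\le j:\ \gamma_i>\lambda}(\gamma_i+1).
\]
\end{lemma}
\begin{proof}
The steps with $\gamma_i>\lambda$ form a prefix of the run. Let $P$ be the packing that they produce. Under either assumption, no $d$-set has more than $\lambda+1$ free items with respect to $P$. After we delete the items overlapping $P$, the benchmark has at most $k$ groups, each of gain at most $\lambda$. Now apply Observation~\ref{obs:restrict}.
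\end{proof}

To analyze \exch, we need a lemma that is essentially due to Berman and F\"urer~\cite{BF}. We include a proof of the form that we use.

\begin{lemma}\label{lem:dense}
A multigraph, possibly with loops, with $b\ge1$ vertices and at least $(1+1/p)b$ edges has a set $Y$ of at most $4p(\lceil\log_2b\rceil+1)$ edges that spans fewer than $|Y|$ vertices.
\end{lemma}
\begin{proof}
Among the nonempty subgraphs with at least $1+1/p$ edges per vertex, take one with the fewest vertices. It is connected, has minimum degree at least two, and is not a cycle. So it is a subdivision of a connected multigraph $K_0$ of minimum degree at least three. Each edge of $K_0$ is subdivided into at most $p$ edges. Indeed, if it had $a\ge p$ interior vertices, deleting them would remove only $a+1\le(1+1/p)a$ edges, contradicting minimality.

Take a breadth-first search tree of $K_0$, and let $t=\lceil\log_2b\rceil+1$. Let $n_i$ be the number of vertices at depth $i$, and $e_i$ the number of ends of non-tree edges at that depth. Then $n_1\ge3-e_0$, and $n_{i+1}\ge2n_i-e_i$ for $i\ge1$. If $\sum_{i<t}e_i\le2$, then $n_t\ge2^{t-1}\ge b$, which is impossible because the root is a further vertex. Hence two non-tree edges each have an end at depth less than $t$. These two edges and the tree paths from their ends to the root form a graph with at most $4t$ edges, and with more edges than vertices. Its subdivision gives $Y$.
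\end{proof}

\begin{lemma}\label{lem:local}
Let $P=\exch(F)$ have $b$ blocks. Let $Q$ be a packing in $F$, and let $\omega(Q)$ be the number of edges occupied by both $P$ and $Q$. Then
\[
2g(Q)\le\omega(Q)+(1+1/p)\,b.
\]
\end{lemma}
\begin{proof}
Consider a group of $Q$ with $t$ items, of which $f_0$ are free and $f_1$ overlap exactly one block. Two free items of one group would form an improvement, so $f_0\le1$. The group contributes at least $f_1+2(t-f_0-f_1)$ to $\omega(Q)$. Its contribution to $2g(Q)-\omega(Q)$ is therefore at most
\[
2f_0+f_1-2\le f_0+f_1-1.
\]

We build a multigraph $K$ on the blocks. List the $f_0+f_1$ light items of each group in any order. For each consecutive pair, add an edge between the blocks that the two items overlap. If one of the two is free, add a loop at the block of the other. By the bound above, $K$ has at least $2g(Q)-\omega(Q)$ edges.

Suppose that $K$ has more than $(1+1/p)b$ edges. Then $1\le b\le n^2$, and Lemma~\ref{lem:dense} gives a set $Y$ of at most $h/2$ edges spanning fewer than $|Y|$ blocks. Let $X\subseteq Q$ consist of the items in the corresponding pairs, so that $|X|\le h$. A group that contributes $y\ge1$ edges to $Y$ contributes at least $y+1$ items to $X$. If $a$ groups contribute, then $|X|\ge|Y|+a$, while $X$ spans fewer than $|Y|+a$ vertices of the exchange graph. So $X$ is an improvement, and \exch\ would not have stopped.
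\end{proof}

From now on, $(c,D,\beta)$ is either $(1,\,d,\,1)$ or $(2,\,d+2,\,1+1/p)$. In both cases
\begin{equation}\label{eq:beta}
c(1+1/p)\le2\beta\le D.
\end{equation}

\begin{lemma}\label{lem:exchange}
Let $P=\exch(F)$. If a $(c,D)$-benchmark of gain $w'$ consists of packings in $F$, then $w'\le(D+\beta)g(P)$.
\end{lemma}
\begin{proof}
We have $\EE\sum_i\omega(Q_i)\le D|P|$, so Lemma~\ref{lem:local} and~\eqref{eq:beta} give $2w'\le D|P|+2\beta b$. A group of $P$ with two items has gain one and contributes $2(D+\beta)$ to the right side. A group with $t\ge3$ items contributes
\[
t(D+2\beta)\le\tfrac32(t-1)(D+2\beta)\le2(D+\beta)(t-1),
\]
where the last step uses $2\beta\le D$. Summing over the groups proves the lemma.
\end{proof}

It remains to account for the budget.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:flatten}, it suffices to show that the gain $w$ of any $(c,D)$-benchmark is at most $(D+\beta)g(P_D)$, where $P_D$ is the final packing of iteration $D$. The greedy steps of that iteration have gains $\gamma_1\ge\dots\ge\gamma_j\ge D$.

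First suppose that $j<k$ and that Line~\ref{line:trim} discards nothing. By Observation~\ref{obs:restrict} and Lemma~\ref{lem:exchange},
\[
w\le D\sum_{i\le j}(\gamma_i+1)+(D+\beta)g(P)\le(D+1)\sum_{i\le j}\gamma_i+(D+\beta)g(P)\le(D+\beta)g(P_D).
\]

Otherwise $j=k$, or exactly $k-j$ groups are kept in Line~\ref{line:trim}. Each of these has gain at least one, so
\begin{equation}\label{eq:full}
g(P_D)\ge\sum_{i\le j}\gamma_i+(k-j).
\end{equation}
Let $\lambda=\gamma_k$ if $j=k$, and let $\lambda=D-1$ if $j<k$. Lemma~\ref{lem:level} applies at the levels $\lambda$ and $\lambda+2D$. Averaging the two inequalities with weights $1-1/D$ and $1/D$, we get
\[
w\le k(\lambda+2)+\sum_{i\le j}\psi(\gamma_i),\qquad\text{where}\quad
\psi(\gamma)=\begin{cases}0&\text{if }\gamma\le\lambda,\\ (D-1)(\gamma+1)&\text{if }\lambda<\gamma\le\lambda+2D,\\ D(\gamma+1)&\text{if }\gamma>\lambda+2D.\end{cases}
\]
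We claim that $\lambda+2+\psi(\gamma)\le(D+1)\gamma$ for every integer $\gamma=\gamma_i$.
\begin{itemize}
\item If $\gamma\le\lambda$, then $j=k$ and $\gamma=\lambda\ge D\ge2$, and the claim is clear.
\item If $\lambda<\gamma\le\lambda+2D$, the claim reads $(\lambda+1)+D\le2\gamma$. This holds since $\gamma\ge\lambda+1$ and $\gamma\ge D$.
\item If $\gamma>\lambda+2D$, the claim reads $\lambda+2+D\le\gamma$. This holds since $D\ge2$.
\end{itemize}
If $j<k$, we also have $\lambda+2=D+1$. Thus in all cases
\[
w\le(D+1)\Bigl(\sum_{i\le j}\gamma_i+(k-j)\Bigr)\le(D+1)g(P_D)
\]
by~\eqref{eq:full}. Since $\beta\ge1$, the theorem follows.
\end{proof}

\subsection{Comparison with \greedy}

The next proposition shows what the exchange phase adds. Part (a) uses the usual recurrence for greedy maximization~\cite{NWF}. For $D=2$, its constant also appears as the ratio of greedy byte-pair encoding~\cite{KV,BXB}.

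\begin{prop}\label{prop:greedy}
Let $\chG^*$ be a $d$-HAG computation graph with at most $k$ intermediate nodes. Put $D=d$ if it is single-layer and $D=d+2$ otherwise.
\begin{itemize}
\item[(a)] After $k$ steps, single-layer \greedy\ has $\tval$ at least $\frac1D(1-e^{-D})\,\tval(\chG^*)$.
\item[(b)] If it is also stopped once no step has positive gain, its value is at least $\frac1{2D}\val(\chG^*)$. With worst-case tie-breaking, the ratio $\frac1{2d}$ for the single-layer problem is attained.
\end{itemize}
\end{prop}
\begin{proof}
Take the benchmark of Lemma~\ref{lem:flatten}, with $I$ items and gain $w$.

(a) Suppose that \greedy\ has $a_i$ items after $i$ steps. By Observation~\ref{obs:restrict}, at least $I-Da_i$ items of the benchmark are free in expectation. They lie in at most $k$ groups, so $a_{i+1}-a_i\ge(I-Da_i)/k$. Thus each step multiplies $\max\{I-Da_i,0\}$ by at most $e^{-D/k}$, and $Da_k\ge(1-e^{-D})I$.

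(b) If fewer than $k$ steps are made, Lemma~\ref{lem:level} with $\lambda=0$ gives $w\le D\sum_i(\gamma_i+1)\le2D\sum_i\gamma_i$. Otherwise use $\lambda=\gamma_k$, and charge $\lambda$ to each step. A step with $\gamma_i=\lambda$ is charged $\gamma_i$. Any other step is charged at most $\gamma_i-1+D(\gamma_i+1)\le2D\gamma_i$ in total.

For tightness, let $k=2d$. For $i\in[d]$ and $a\in\{1,2\}$, let $s_{i,a}$ consist of $i$ and $d-1$ new vertices. Add vertices $r_{i,a}$ with in-neighborhood $s_{i,a}$, and vertices $r_a$ with in-neighborhood $\bigcup_i s_{i,a}$. The only $d$-sets with more than one item are $[d]$ and the sets $s_{i,a}$, and each has two. The sets $s_{i,a}$ give a packing of gain $2d$. \greedy\ may instead choose $[d]$, for a gain of one, after which no $d$-set has two free items.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

\subsection{The ratio $1/d$ is asymptotically optimal}

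\begin{thm}\label{thm:hard}
For every $\eps>0$ there is a $d_0$ such that the following holds for every fixed $d\ge d_0$. Given $G$, $k$ and a number $\theta>0$, it is NP-hard to distinguish between these cases:
\begin{itemize}
\item[(a)] some single-layer $d$-HAG computation graph with at most $k$ intermediate nodes has $\val\ge\theta$;
\item[(b)] every $d$-HAG computation graph with at most $k$ intermediate nodes has $\val+k(d-1)<\frac{1+\eps}{d}\,\theta$.
\end{itemize}
In particular, a ratio of $(1+\eps)/d$ is NP-hard for both $\val$ and $\tval$, with or without the single-layer restriction.
\end{thm}

We reduce from Label Cover. Given a satisfying labeling, every receiving vertex will use $m\approx d$ disjoint sets. Without a good labeling, the chosen sets available to a typical receiving vertex will intersect pairwise, so that it can use only one.

The main difficulty is to keep unintended $d$-sets from being useful. To do so, we copy each receiving vertex once for every way of renaming its inputs by numbers in a large range $[q]$. An intended set involves only $d-1$ of these numbers, and every other usable set involves at least $d$. Unintended sets are therefore rarer by a factor that grows linearly with $q$.

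\subsection{Proof of Theorem~\ref{thm:hard}}

A \emph{Label Cover} instance is a biregular bipartite multigraph with sides $U$ and $U'$, whose edges we call \emph{constraints}, with a map $\pi_c:\Sigma\to\Sigma'$ for each constraint $c$. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $U'$. It satisfies $c$ if $\pi_c$ maps the label of the left end to the label of the right end. We use the following consequence of the PCP theorem and parallel repetition.

\begin{thm}[\cite{ALMSS,Raz}; see \cite{Feige} for biregularity]\label{thm:lc}
For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where some labeling satisfies all constraints from instances where every labeling satisfies at most a $\delta$ fraction of them.
\end{thm}

We also need many families of $m$ disjoint sets, each set of size about $m$, such that sets from different families always meet. Systems of this kind were constructed by Hajiaghayi and Mittal~\cite[Section~1.3 and Lemma~10.7]{HM}, and we do not claim their existence as new. We give a direct construction with the parameters that we need. The passage from surjective differences to sets is as in Alon and Alweiss~\cite[Proposition~1.2]{AA}.

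\begin{lemma}\label{lem:gadget}
Let $u$ be a prime, $m=u^{23}$ and $N=m^4u^3$. There are sets $e(a,i)$, for $a\in[N]$ and $i\in[m]$, each of size $m+9m/u$, such that $e(a,i)$ and $e(a',i')$ are disjoint if and only if $a=a'$ and $i\ne i'$.
\end{lemma}
\begin{proof}
Let $\FF$ be the field of order $u^{19}$, and let $\tau:\FF\to\FF_u$ be a nonzero $\FF_u$-linear map. Identify $[m]$ with the additive group $A=\FF\times\FF_u^4$, and $[N]$ with $\FF^5$. We will construct a set $Y$ of size $m+9m/u$ and maps $f_a:Y\to A$, such that $f_a-f_{a'}=f_{a-a'}$ and $f_a$ is onto for every $a\ne0$. The sets
\[
e(a,i)=\{(y,f_a(y)+i):y\in Y\}
\]
then have the required property, since $e(a,i)$ meets $e(a',i')$ exactly when $f_{a-a'}$ takes the value $i'-i$.

For $a=(a_0,\dots,a_4)$ and $z\in\FF_u^4$, write $a(z)=a_0+\sum_{l=1}^4z_la_l$. Let $\mathbf 1_l$ be the $l$th unit vector of $\FF_u^4$. Identify the subgroup $\ker\tau\times\FF_u^4$ of $A$ with the additive group of a field $\FF'$ of order $u^{22}=m/u$, and fix an injective additive map $\iota:\FF\to\FF'$. The set $Y$ is the disjoint union of three parts.
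\begin{enumerate}
\item The $m$ pairs $(z,y)\in\FF_u^4\times\FF$, on which $f_a$ equals $\bigl(a(z)y,\ \tau(a(z)y)\,z\bigr)$.
\item The $4m/u$ triples $(l,z,y)\in[4]\times\FF_u^4\times\FF$ with $z_l=0$, on which $f_a$ equals
\[
\bigl(a_ly,\ \tau(a_ly)\,z-\tau(a(z)y)\,\mathbf 1_l\bigr).
\]
\item The $5m/u$ pairs $(l,y)\in\{0,\dots,4\}\times\FF'$, on which $f_a$ equals $\iota(a_l)\,y\in\FF'\subseteq A$.
\end{enumerate}
Each formula is additive in $a$. Now let $a\ne0$ and $(w,b)\in A$. If $\tau(w)=0$, then the third part attains $(w,b)$, using any $l$ with $a_l\neq0$. Otherwise put $z=b/\tau(w)$. If $a(z)\ne0$, the first part attains $(w,b)$ at $(z,w/a(z))$. If $a(z)=0$, then $a_l\ne0$ for some $l\ge1$. Put $z'=z-z_l\mathbf 1_l$, so that $a(z')=-z_la_l$. At $(l,z',w/a_l)$, the second part takes the value $(w,\tau(w)z'+z_l\tau(w)\mathbf 1_l)=(w,b)$.
\end{proof}

\paragraph{The reduction.}
Given a large $d$, let $u$ be the largest prime with $u^{23}+9u^{22}+2\le d$, and take $m$, $N$ and the sets $e(a,i)$ from Lemma~\ref{lem:gadget}. The ratio of consecutive primes tends to one, so $m=(1-o(1))d$. Take a Label Cover instance from Theorem~\ref{thm:lc} with $\delta=1/N$.

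For each $(i,\sigma)\in[m]\times\Sigma$, let $Z_{i,\sigma}$ be a set of $d-1-(m+9m/u)\ge1$ new points. Let $\Omega$ be the union of all the sets $e(a,i)$ and $Z_{i,\sigma}$. Its size is at least $d$ and depends only on $d$.

A \emph{test} is a tuple $t=(c_1,\dots,c_m,\chi)$, where $c_1,\dots,c_m$ are constraints with a common right end, repetitions allowed, and $\chi:\Sigma'\to[N]$ is any function. We write $x_i$ for the left end of $c_i$. By biregularity, a uniformly random test consists of a uniform right end, $m$ independent uniform constraints at it, and an independent uniform $\chi$. In particular, each $x_i$ is uniform in $U$. Define
\[
e_t(i,\sigma)=e\bigl(\chi(\pi_{c_i}(\sigma)),\,i\bigr)\cup Z_{i,\sigma}.
\]
For a fixed test, these are distinct sets of size $d-1$, and
\begin{equation}\label{eq:disjoint}
e_t(i,\sigma)\cap e_t(i',\sigma')=\emptyset\iff i\ne i'\ \text{ and }\ \chi(\pi_{c_i}(\sigma))=\chi(\pi_{c_{i'}}(\sigma')).
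\end{equation}

For an integer $q\ge|\Omega|$ chosen below, the graph $G$ has three kinds of vertices:
\begin{itemize}
\item the \emph{numbers} $1,\dots,q$;
\item a \emph{tag} $\langle x,i,\sigma,z\rangle$ for each $x\in U$, $i\in[m]$, $\sigma\in\Sigma$ and $(d-1)$-subset $z$ of $[q]$;
\item a \emph{receiver} $(t,\phi)$ for each test $t$ and each injection $\phi:\Omega\to[q]$.
\end{itemize}
Only receivers have incoming edges, and
\[
\inn(t,\phi)=\phi(\Omega)\cup\bigl\{\langle x_i,i,\sigma,\phi(e_t(i,\sigma))\rangle: i\in[m],\ \sigma\in\Sigma\bigr\}.
\]
The \emph{standard set} of a tag $\langle x,i,\sigma,z\rangle$ is the $d$-set consisting of the tag and the numbers in $z$. The budget is $k=m|U|\binom q{d-1}$. We take the least $q\ge|\Omega|$ such that
\begin{equation}\label{eq:q}
k\binom{|\Omega|}{d}\Big/\binom qd\le\frac1u
\qquad\text{and}\qquad
\binom q{d-1}\le2\binom{q-d+1}{d-1}.
\end{equation}
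The first expression equals $m|U|d\binom{|\Omega|}d/(q-d+1)$, so $q=O_d(|U|)$. For fixed $d$, the construction takes polynomial time. Let $J$ be the number of receivers. Since $J\ge\binom qd$, \eqref{eq:q} also gives $k\le J/u$.

\begin{lemma}\label{lem:yes}
If some labeling satisfies all constraints, then some single-layer $d$-HAG computation graph with $k$ intermediate nodes has value at least $(d-1)(m-1)J$.
\end{lemma}
\begin{proof}
Let $\sigma_x$ be the label of $x\in U$. Create a node for the standard set of each of the $k$ tags $\langle x,i,\sigma_x,z\rangle$. In any test, the labels $\pi_{c_i}(\sigma_{x_i})$ all agree. By~\eqref{eq:disjoint}, the $m$ sets $e_t(i,\sigma_{x_i})$ are pairwise disjoint. So each receiver contains $m$ disjoint chosen sets in its in-neighborhood, and we connect it to their nodes. By~\eqref{eq:value}, the value is $(d-1)(mJ-k)$.
\end{proof}

\begin{lemma}\label{lem:no}
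Suppose that no labeling satisfies more than a $1/N$ fraction of the constraints. Then in any $d$-HAG computation graph with at most $k$ intermediate nodes, a uniformly random receiver $r$ has $\EE|M_r|\le1+4/u$.
\end{lemma}
\begin{proof}
We may ignore nodes with $T(v)=\emptyset$. Call a node \emph{standard} if its cover is a standard set, and write $r=(t,\phi)$.

\emph{Non-standard nodes.} Let $S$ be the cover of such a node. Then $|S|\ge d$, and $S$ lies in the in-neighborhood of some receiver. Let $S^\circ\subseteq[q]$ consist of the numbers in $S$ and the numbers in the sets $z$ of the tags in $S$. We claim that $|S^\circ|\ge d$. This is clear if $S$ has no tag. If it has two or more, it holds because distinct tags of one receiver have distinct sets $z$. If it has exactly one tag and $|S^\circ|=d-1$, then $S$ is the standard set of that tag, which we excluded.

The node can belong to $M_r$ only if $S^\circ\subseteq\phi(\Omega)$, and this has probability at most $\binom{|\Omega|}d/\binom qd$. By~\eqref{eq:q}, the expected number of non-standard nodes in $M_r$ is at most $1/u$.

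\emph{Standard nodes.} Call a tag \emph{open} if its standard set is the cover of a node. Let $y(x,i,\sigma)$ be the fraction of the sets $z$ for which $\langle x,i,\sigma,z\rangle$ is open. The budget gives $\sum_{x,i,\sigma}y(x,i,\sigma)\le m|U|$. Call $(x,i)$ \emph{heavy} if $\sum_\sigma y(x,i,\sigma)>um$. There are at most $|U|/u$ heavy pairs. So if $H$ is the number of $i$ for which $(x_i,i)$ is heavy, then $\EE H\le1/u$. Let $\bar y(x,i,\sigma)$ be zero if $(x,i)$ is heavy, and $y(x,i,\sigma)$ otherwise.

A standard node in $M_r$ has a cover of size $d$, so all its children lie in $L$. As these nodes belong to the tree of $r$, their covers are pairwise disjoint. Each of them corresponds to a pair $(i,\sigma)$ whose tag in $\inn(r)$ is open, and any two of these pairs satisfy the right side of~\eqref{eq:disjoint}. In particular, they have different indices $i$.

Let $C$ count the tuples $(i,i',\sigma,\sigma')$ with $i<i'$ such that neither $(x_i,i)$ nor $(x_{i'},i')$ is heavy, the sets $e_t(i,\sigma)$ and $e_t(i',\sigma')$ are disjoint, and both corresponding tags in $\inn(r)$ are open. Since $a\le1+\binom a2$ for every integer $a\ge0$, the number of standard nodes in $M_r$ is at most $H+1+C$. It remains to show that $\EE C\le2/u$.

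Fix $t$ and two disjoint sets $e_t(i,\sigma)$ and $e_t(i',\sigma')$. Their images under $\phi$ form a uniformly random ordered pair of disjoint $(d-1)$-subsets of $[q]$. By the second condition in~\eqref{eq:q}, both tags are open with probability at most $2y(x_i,i,\sigma)\,y(x_{i'},i',\sigma')$. Also, two distinct labels have the same image under $\chi$ with probability $1/N$. Therefore
\begin{equation}\label{eq:C}
\EE C\le2\sum_{i<i'}\left(\frac{(um)^2}{N}+\alpha_{i,i'}\right),
\qquad
\alpha_{i,i'}=\EE\sum_{\sigma,\sigma':\ \pi_{c_i}(\sigma)=\pi_{c_{i'}}(\sigma')}\bar y(x_i,i,\sigma)\,\bar y(x_{i'},i',\sigma').
\end{equation}

To bound $\alpha_{i,i'}$, choose for every pair $(x,l)\in U\times[m]$ a probability distribution $\mu_{x,l}$ on $\Sigma$ with $\mu_{x,l}(\sigma)\ge\bar y(x,l,\sigma)/(um)$. Label the vertices independently as follows. A vertex $x\in U$ draws its label from $\mu_{x,i}$. A vertex of $U'$ picks a uniformly random incident constraint $c'$, say with left end $x'$, draws $\sigma'$ from $\mu_{x',i'}$, and takes the label $\pi_{c'}(\sigma')$. A uniform constraint, together with the constraint picked by its right end, is distributed as $(c_i,c_{i'})$. So the expected fraction of satisfied constraints is at least $\alpha_{i,i'}/(um)^2$. It follows that $\alpha_{i,i'}\le(um)^2/N$, and~\eqref{eq:C} gives
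\[
\EE C\le\frac{2m^2(um)^2}{N}=\frac2u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\theta=(d-1)(m-1)J$. In the first case of Theorem~\ref{thm:lc}, Lemma~\ref{lem:yes} gives (a). In the second case, Lemma~\ref{lem:no}, equation~\eqref{eq:value} and the bound $k\le J/u$ show that every solution satisfies
\[
\val+k(d-1)\le(d-1)\Bigl(\sum_r|M_r|+k\Bigr)\le(d-1)\Bigl(1+\frac5u\Bigr)J=\frac{1+5/u}{m-1}\,\theta.
\]
As $d\to\infty$ we have $u\to\infty$ and $m/d\to1$, so (b) holds for all large $d$.
\end{proof}

\section{Conclusion}

Theorems~\ref{thm:main} and~\ref{thm:hard}, with Proposition~\ref{prop:greedy}(a), show that the best polynomial-time ratio for the $d$-HAG problem is $(1\pm o(1))/d$ unless $\mathrm P=\mathrm{NP}$. This holds for the value and for its surrogate, with one layer or with many.

Our hardness result applies only to very large $d$, and the best ratio for $d=2$ remains open. It would also be useful to know whether the exchange phase, whose running time is a polynomial of high degree, can be replaced by a practical procedure with the same guarantee.

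\end{document}
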